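# Expert advice with an unknown low rank kernel under $\ell_p$ noise and arbitrary i.i.d. noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with $N$ experts when each loss vector is a point of an unknown $d$-dimensional subspace plus noise. For noise of Euclidean norm at most $\epsilon$, Liu, Jiang, Hatano and Takimoto proved the regret bound $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$. We prove a smaller bound under a much weaker assumption. The noise may be the sum of an adversarial vector, bounded by $\epsilon$ only in $\ell_p$ for some $2\le p<\infty$, and a centered i.i.d. vector with an arbitrary unknown law. An algorithm with $O(N)$ memory then has expected regret

$$O\big(\sqrt{dT\ln(2d)}+p\epsilon\sqrt T+\Gamma_T\big).$$

Here $\Gamma_T=\sum_{t\le T}\rho_t/t$, and $\rho_t$ is the regret that every algorithm suffers in $t$ rounds of the random noise alone. Thus neither noise term is multiplied by a function of $d$ or $N$. For Gaussian noise of any covariance, $\Gamma_T\le2\rho_T$. For any known law, $\Gamma_T$ can be replaced by $\rho_T$, and for fixed $p$ and $N\ge 2^d$ the bound is then optimal up to the factor $\sqrt{\ln(2d)}$ in its first term. We also show that the bound fails for independent noise that is not identically distributed.

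**Keywords:** Expert advice, Low rank loss, Adversarial and stochastic noise, Random reweighting

## 1. Introduction

In the low rank expert problem of Hazan et al. (2016), the environment holds a hidden $N\times d$ matrix $U$, the kernel. On round $t$ the learner chooses a distribution $w_t$ over the experts, observes a loss vector $l_t=Uv_t\in[-1,1]^N$, and pays $w_t\cdot l_t$. Its regret is its total loss minus that of the best expert. Without the rank condition the optimal regret is $\Theta(\sqrt{T\ln N})$. With it, Hazan et al. obtained $O(d\sqrt T)$, and showed that the rate is $\Theta(\sqrt{dT})$ for a known kernel. Koren and Livni (2017) obtained $O(\sqrt{dT\ln T})$ for an unknown kernel.

Observed losses seldom have exactly low rank, so one would like these bounds to survive noise. Suppose that each loss is perturbed by a vector of Euclidean norm at most $\epsilon$. For a known kernel, Barman et al. (2018) proved $O(\sqrt{dT}+\epsilon\sqrt T)$. For an unknown kernel, Liu et al. (2021) built an approximate kernel from selected losses and proved $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$. Their paper is our starting point.

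Two difficulties remain. That bound is polynomial in $N$, and the Euclidean assumption is itself restrictive. A random error of size $\sigma$ on every expert has Euclidean norm about $\sigma\sqrt N$, so even the bound for a known kernel is polynomial in $N$ for such noise.

Entrywise errors of size $\sigma$ have been treated in three ways. Hazan et al. (2016) proved $O(\sqrt{dT}+\sigma\sqrt{T\ln N})$ when the *whole* loss sequence is i.i.d., and left the adversarial case open. Cohen and Mannor (2017) gave an adversarial bound that is exponential in $d$. Foster et al. (2017) treated a supervised variant in which the advice is seen before the prediction is made.

In this paper the low rank part is adversarial and unknown, and two kinds of noise may act together.

1. **Adversarial noise bounded in $\ell_p$.** For every fixed finite $p$, it adds $O(\epsilon\sqrt T)$ to the regret.
2. **Centered i.i.d. noise with an unknown law.** It may be unbounded, heavy tailed and arbitrarily correlated across experts. It adds $O(\Gamma_T)$, which depends on that law alone.

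For example, i.i.d. noise with $\sigma$-subgaussian entries gives regret $O(\sqrt{dT\ln(2d)}+\sigma\sqrt{T\ln N})$. Up to the logarithm of $d$, this is the stochastic rate of Hazan et al., now with an adversarial low rank part.

**Table 1: Regret when the low rank part is adversarial**

| Noise | Kernel | Regret | Reference |
|---|---|---|---|
| none | unknown | $O(\sqrt{dT\ln T})$ | Koren and Livni (2017) |
| $\ell_2$ | known | $O(\sqrt{dT}+\epsilon\sqrt T)$ | Barman et al. (2018) |
| $\ell_2$ | unknown | $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$ | Liu et al. (2021) |
| $\ell_p$ and i.i.d., unknown law | unknown | $O(\sqrt{dT\ln(2d)}+p\epsilon\sqrt T+\Gamma_T)$ | Corollary 8 |
| $\ell_p$ and i.i.d., known law | unknown | $O(\sqrt{dT\ln(2d)}+p\epsilon\sqrt T+\rho_T)$ | Corollary 9 |
| $\ell_p$ and i.i.d., every law | either | $\Omega(\sqrt{dT}+\epsilon\sqrt T+\rho_T)$ | Theorem 11 |

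Our algorithm never estimates the kernel. It gives each observed loss a random weight and follows a regularized leader. Random reweighting of past rounds is the idea behind sampled fictitious play (Li and Tewari, 2018), and our regret decomposition follows the smoothing analysis of Abernethy et al. (2014). The main new step is Lemma 4, which shows that the stability created by reweighting survives both kinds of noise.

Section 2 gives the model and the tools. Section 3 contains the algorithm and the upper bounds, and Section 4 the lower bounds. Three auxiliary lemmata are proved in the appendix.

## 2. Preliminaries

We write $[T]=\{1,\dots,T\}$, and $\Delta(N)$ for the probability simplex. The map $\mathrm{clip}_\tau$ projects each coordinate of a vector onto $[-\tau,\tau]$. The letter $C$ denotes an absolute constant that may change from line to line. Throughout, $d\ge1$ and

$$D=d\ln(2d).$$

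We use twice the fact that a binomial variable $k$ with parameters $(n-1,\theta)$ satisfies

$$\mathbb E\frac1{k+1}=\frac{1-(1-\theta)^n}{n\theta}\le\frac1{n\theta}.\tag{1}$$

### 2.1. Problem setting

On round $t$ the learner chooses $w_t\in\Delta(N)$ and then observes only the sum

$$\tilde l_t=l_t+e_t+\xi_t.$$

We assume the following.

- **(A1)** The vectors $l_t\in[-1,1]^N$ span a space of dimension at most $d$.
- **(A2)** $\|e_t\|_p\le\epsilon$, where $2\le p<\infty$ and $\epsilon>0$.
- **(A3)** The vectors $\xi_t\in\mathbb R^N$ are i.i.d. and integrable, with mean zero.

The sequences $(l_t)$ and $(e_t)$ are fixed before play. They may depend on the algorithm and on the law of $\xi_1$. The model of Liu et al. (2021) is the case $p=2$, $\xi_t=0$. When $\xi_t=0$ we also cover adaptive environments (Remark 10). The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^Tw_t\cdot\tilde l_t-\min_{i\in[N]}\sum_{t=1}^T\tilde l_t(i).$$

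We measure the random noise by

$$\rho_t=\mathbb E\max_{i\in[N]}\Big(-\sum_{s=1}^t\xi_s(i)\Big),\qquad\Gamma_T=\sum_{t=1}^T\frac{\rho_t}t.\tag{2}$$

If $l_t=e_t=0$ for all $t$, every algorithm has expected regret exactly $\rho_T$. The sequence $\rho_t$ is subadditive, and by Jensen's inequality it is nonnegative and nondecreasing. Hence $\Gamma_T\le(1+\ln T)\rho_T$ always. Sharper estimates hold in the usual cases.

- For Gaussian noise, $\rho_t=\rho_1\sqrt t$, so $\Gamma_T\le2\rho_T$.
- For any fixed law with finite variance, $\rho_t/\sqrt t$ converges by the central limit theorem and uniform integrability, and $\Gamma_T\le(2+o(1))\rho_T$.
- For $\sigma$-subgaussian coordinates, $\rho_t\le\sigma\sqrt{2t\ln N}$, so $\Gamma_T\le2\sigma\sqrt{2T\ln N}$.

### 2.2. The regularized leader

For $q\ge2$ and $\mu>0$, let

$$h(x)=\max_{w\in\Delta(N)}\Big\{-w\cdot x-\frac{\mu q}{q+1}\sum_iw(i)^{1+1/q}\Big\}.\tag{3}$$

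The unique maximizer is

$$w_x(i)=\big((\nu-x(i))_+/\mu\big)^q,\tag{4}$$

where the scalar $\nu$ makes the coordinates sum to one. This is the Tsallis, or entmax, mapping (Peters et al., 2019). The function $h$ is convex and continuously differentiable, with $\nabla h(x)=-w_x$. It is nonincreasing in $\mu$, and

$$-\min_ix(i)-\mu\le h(x)\le-\min_ix(i).\tag{5}$$

Define

$$R(x,z)=h(x+z)-h(x)-z\cdot\nabla h(x).$$

As a function of $z$, this is convex, zero at the origin and $2$-Lipschitz in $\|\cdot\|_\infty$.

**Lemma 1.** *For all $x,y,z\in\mathbb R^N$ and $\tau>0$:*

*(a) $R(x,z)\le\frac q\mu\|z\|_\infty\|z\|_q$.*

*(b) If $z=\mathrm{clip}_\tau(y)$, then $z\cdot\nabla h(x+z)\le z\cdot\nabla h(x+y)$.*

The proof is in the appendix. Part (a) comes from a dimension-free Lipschitz bound from $\ell_q$ to $\ell_1$. Epasto et al. (2020) proved such a bound for a different soft-max function.

### 2.3. Ellipsoid approximation

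The following theorem is needed only in the analysis.

**Theorem 2 (John; see Ball, 1997).** *Every $r$-dimensional real normed space $(V,\|\cdot\|)$ has a Euclidean norm $|\cdot|$ such that $\|x\|\le|x|\le\sqrt r\,\|x\|$ for all $x\in V$.*

## 3. Algorithm for an unknown kernel and an unknown noise law

The algorithm applies (4) to $\sum_{s<t}c_s\tilde l_s$, where the weights $c_s$ are random. We must show that a new loss changes the expected prediction only slightly. The argument has three parts.

1. On most rounds $l_t$ is close to a combination $\sum_{s<t}a_sl_s$ with small $\|a\|_2$. Adding this combination resembles changing the weights from $c$ to $c+a$, which barely changes their distribution.
2. Changing the weights also adds $\sum_sa_se_s$. We control this error by clipping and Lemma 1.
3. It also adds $\sum_sa_s\xi_s$. Bounding this vector by its norm would make the cost of the noise grow with $d$. We instead use the exchangeability of the noise, through the next proposition.

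For $x\in\mathbb R^N$ and $c\in\mathbb R^n$, put

$$G(x,c)=\mathbb E_\xi\,h\Big(x+\sum_{s=1}^nc_s\xi_s\Big),\qquad\phi_s(x,c)=\frac{\partial G}{\partial c_s}=\mathbb E_\xi\Big[\xi_s\cdot\nabla h\Big(x+\sum_{u=1}^nc_u\xi_u\Big)\Big].$$

We may differentiate under the expectation because $\|\nabla h\|_1=1$ and the noise is integrable. The function $G$ is jointly convex, and it is invariant under permutations of $c$.

**Proposition 3.** *Let $x\in\mathbb R^N$ and $c\in[0,4]^n$.*

*(a) If $c_s\ge c_u$, then $\phi_s(x,c)\ge\phi_u(x,c)$.*

*(b) If at least $k$ coordinates of $c$ other than $c_s$ equal $4$, then $0\le\phi_s(x,c)\le\rho_{k+1}/(k+1)$.*

**Proof.** Part (a) is the classical Schur condition for symmetric convex functions (Marshall et al., 2011). If $c_s=c_u$, symmetry gives equality. Otherwise let $c'$ be $c$ with these two coordinates exchanged. By convexity,

$$0=G(x,c')-G(x,c)\ge-(c_s-c_u)(\phi_s-\phi_u).$$

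For (b), note that $\phi_s=0$ when $c_s=0$, because $\xi_s$ is centered and independent of the other vectors. Convexity in $c_s$ then gives $\phi_s\ge0$ for $c_s\ge0$.

Let $S$ consist of $s$ and $k$ other indices of weight $4$. Since $-\nabla h$ is a probability vector, part (a) gives

$$(k+1)\phi_s\le\sum_{u\in S}\phi_u\le\mathbb E\max_i\Big(-\sum_{u\in S}\xi_u(i)\Big)=\rho_{k+1}.\qquad\blacksquare$$

We therefore want some weights with a smooth density, so that they can be shifted, and many others at the maximal value $4$. Let

$$f(c)=\cos^2\big(\pi(c-2)/2\big)\,\mathbf 1[1\le c\le3].$$

This is a probability density with mean $2$, bounded by $1$.

> **Algorithm 1: Randomly reweighted regularized leader**
>
> **Parameters:** $q\ge2$ and $\mu>0$. Let $h_t$ be the function (3) with parameters $q$ and $\mu_t=\mu\sqrt t$.
>
> **Initialization:** $X_0=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Play $w_t=-\nabla h_t(X_{t-1})$, computed from (4), and observe $\tilde l_t$.
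> 2. Independently of everything else, set $c_t=4$ with probability $1/2$, and otherwise draw $c_t$ from $f$.
> 3. Set $X_t=X_{t-1}+c_t\tilde l_t$.

The algorithm stores one vector and solves one monotone scalar equation per round. For $q=2$ this takes $O(N\ln N)$ time, by sorting and solving a quadratic equation. It does not use $U$, $d$, $T$ or the noise law.

We now analyze a fixed round $t$. Let $R_t$ and $G$ be defined with $h_t$, and put

$$I_t=\{s<t:c_s\ne4\},\qquad k_t=t-1-|I_t|,\qquad m_t=\frac{\rho_{k_t+1}}{k_t+1}.$$

By (1) and the monotonicity of $\rho$,

$$\mathbb E\,m_t\le2\rho_t/t.\tag{6}$$

Our measure of stability is

$$J_t(z)=\mathbb E\big[R_t(X_{t-1},z)\mid I_t\big].$$

It is convex, zero at the origin and $2$-Lipschitz in $\|\cdot\|_\infty$.

Let $L$ and $B$ be the matrices with columns $l_s$ and $l_s+e_s$, respectively, for $s<t$. Let $l_s^+=(l_s,1)\in\mathbb R^{N+1}$, and let $L^+$ have columns $l_s^+$ for $s<t$. The extra coordinate of $L^+a$ records $\sum_sa_s$. In the next three lemmata we condition on $I_t$, and all coefficient vectors $a\in\mathbb R^{t-1}$ are supported on $I_t$.

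**Lemma 4.** *If $\tau>0$ and $|\sum_sa_s|\le\tau$, then*

$$J_t\big(\mathrm{clip}_\tau(Ba)\big)\le\pi\tau\|a\|_2+(9+2\tau)m_t.$$

**Proof.** Put $z=\mathrm{clip}_\tau(Ba)$. Since $J_t(z)\le2\tau$, we may assume $\|a\|_2\le1$.

Write $c=(c_1,\dots,c_{t-1})$. Its coordinates in $I_t$ are independent with density $f$, and the other $k_t$ coordinates equal $4$. In particular $c+a\in[0,4]^{t-1}$. By definition,

$$J_t(z)=\mathbb E_c\big[G(Bc+z,c)-G(Bc,c)-z\cdot\nabla_xG(Bc,c)\big].$$

Write $\phi=(\phi_s)_{s<t}$. Joint convexity of $G$ gives

$$G(Bc+z,c)-G(Bc+z,c+a)\le-a\cdot\phi(Bc+z,c),$$

$$G(Bc+z,c+a)-G(Bc,c)\le z\cdot\nabla_xG(Bc+z,c+a)+a\cdot\phi(Bc+z,c+a).$$

Let $F(c)=z\cdot\nabla_xG(Bc,c)$, so that $|F|\le\tau$. Apply Lemma 1(b) with $x=Bc+\sum_s(c_s+a_s)\xi_s$ and $y=Ba$, and average over the noise. This yields

$$z\cdot\nabla_xG(Bc+z,c+a)\le F(c+a).$$

Combining the last four displays,

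$$J_t(z)\le\mathbb E_c[F(c+a)-F(c)]+\sum_{b\in\{0,a\}}\mathbb E_c\big|a\cdot\phi(Bc+z,c+b)\big|.\tag{7}$$

By Lemma 13(a), the first term is at most $\pi\tau\|a\|_2$.

For the other terms, fix $c$ and $b$. By Proposition 3, the numbers $\phi_s=\phi_s(Bc+z,c+b)$ with $s\in I_t$ lie in $[0,m_t]$ and are ordered like the numbers $c_s+b_s$. Every level set $\{s\in I_t:\phi_s>y\}$ therefore has the form $\{s\in I_t:c_s+b_s\ge\theta\}$. It follows that

$$|a\cdot\phi|=\Big|\int_0^{m_t}\sum_sa_s\mathbf 1[\phi_s>y]\,dy\Big|\le m_t\sup_\theta\Big|\sum_sa_s\mathbf 1[c_s+b_s\ge\theta]\Big|.$$

By Lemma 13(b), the supremum has expectation at most $\tau+4$ for $b=0$, and at most $\tau+5$ for $b=a$. Substituting in (7) proves the lemma. $\blacksquare$

From now on let $q\ge p$ and $\gamma=p/q\in(0,1]$. The next lemma passes from the clipped vector to a noiseless one.

**Lemma 5.** *If $\tau>0$ and $\|L^+a\|_\infty\le\tau$, then*

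$$J_t(La)\le2\pi\tau\|a\|_2+(5+2\tau)m_t+\frac{8q}{\mu_t}\tau^{2-\gamma}\big(\epsilon\sqrt t\,\|a\|_2\big)^\gamma.$$

**Proof.** Let $z=\mathrm{clip}_\tau(Ba)$ and $g=La-z$. Then $\|g\|_\infty\le2\tau$. Clipping fixes $La$ and is a contraction in each coordinate, so

$$\|g\|_p\le\Big\|\sum_sa_se_s\Big\|_p\le\epsilon\sqrt t\,\|a\|_2.$$

By convexity, $J_t(La)\le\frac12J_t(2z)+\frac12J_t(2g)$. Since $2z=\mathrm{clip}_{2\tau}(B(2a))$, Lemma 4 gives

$$\tfrac12J_t(2z)\le2\pi\tau\|a\|_2+(5+2\tau)m_t.$$

Lemma 1(a) and the inequality $\|g\|_q\le\|g\|_\infty^{1-\gamma}\|g\|_p^\gamma$ give

$$\tfrac12J_t(2g)\le\frac{2q}{\mu_t}(2\tau)^{2-\gamma}\|g\|_p^\gamma.$$

Adding the two bounds proves the lemma. $\blacksquare$

We now approximate $l_t$ at all scales. For $j\ge0$ define

$$\alpha_{t,j}=\min\Big\{1,\ \inf\big\{\|a\|_2:\ \mathrm{supp}(a)\subseteq I_t,\ \|l_t^+-L^+a\|_\infty\le4^{-j}\big\}\Big\},$$

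with $\inf\emptyset=\infty$. Then $\alpha_{t,0}=0$, and $\alpha_{t,j}$ is nondecreasing in $j$.

**Lemma 6.** *We have*

$$J_t(8l_t)\le45m_t+C\sum_{j\ge1}2^{-j}\Big(\alpha_{t,j}+\frac q{\mu_t}\big(\epsilon\sqrt t\,\alpha_{t,j}\big)^\gamma\Big).$$

**Proof.** Take any $K\ge0$ with $\alpha_{t,K}<1$. For $j\le K$ choose $a^j$ attaining the infimum, so that $a^0=0$. For $1\le j\le K$ put $b^j=8\cdot2^j(a^j-a^{j-1})$. Then

$$8La^K=\sum_{j=1}^K2^{-j}Lb^j,\qquad\|L^+b^j\|_\infty\le40\cdot2^{-j},\qquad\|b^j\|_2\le16\cdot2^j\alpha_{t,j}.$$

The Lipschitz property, convexity and $J_t(0)=0$ give

$$J_t(8l_t)\le16\cdot4^{-K}+\sum_{j=1}^K2^{-j}J_t(Lb^j).$$

Apply Lemma 5 with $\tau=40\cdot2^{-j}\le20$. Since $2^{-j(2-\gamma)}2^{j\gamma}\le1$, we get

$$J_t(Lb^j)\le45m_t+C\alpha_{t,j}+\frac{Cq}{\mu_t}\big(\epsilon\sqrt t\,\alpha_{t,j}\big)^\gamma.$$

It remains to absorb $16\cdot4^{-K}$. If $\alpha_{t,K}<1$ for every $K$, let $K\to\infty$. Otherwise take the largest such $K$. Then $\alpha_{t,K+1}=1$, and $16\cdot4^{-K}\le32\cdot2^{-(K+1)}\alpha_{t,K+1}$. $\blacksquare$

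**Theorem 7.** *Assume (A1)–(A3). Let $q\ge p$ and $\mu>0$, and let $\epsilon_q$ be an upper bound on every $\|e_t\|_q$. For all $T$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}_T\le C\,\Gamma_T+C\sqrt T\Big(\sqrt D+\mu+\frac q\mu\Big(\epsilon_q^2+\big(\epsilon\sqrt D\big)^{p/q}\Big)\Big).\tag{8}$$

**Proof.** *Step 1: reduction to stability.* We have

$$R_t(X_{t-1},c_t\tilde l_t)=h_t(X_t)-h_t(X_{t-1})+c_t\,w_t\cdot\tilde l_t.$$

Since $h_t\ge h_{t+1}$, summing over $t$ gives

$$\sum_tc_t\,w_t\cdot\tilde l_t+h_T(X_T)\le h_1(X_0)+\sum_tR_t(X_{t-1},c_t\tilde l_t).$$

The weight $c_t$ has mean $3$ and is independent of $(w_t,\tilde l_t)$. By (5) and Jensen's inequality over the weights,

$$\mathbb E\,h_T(X_T)\ge-3\,\mathbb E\min_i\sum_t\tilde l_t(i)-\mu\sqrt T.$$

Hence

$$3\,\mathbb E\,\mathrm{Regret}_T\le\mu\sqrt T+\mathbb E\,h_1(X_0)+\sum_t\mathbb E\,R_t(X_{t-1},c_t\tilde l_t),\tag{9}$$

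where $h_1(X_0)=h_1(0)\le0$.

*Step 2: the noise of the current round.* Convexity gives $h_t(X_t)-h_t(X_t-c_t\xi_t)\le c_t\xi_t\cdot\nabla h_t(X_t)$. Therefore

$$R_t(X_{t-1},c_t\tilde l_t)\le R_t\big(X_{t-1},c_t(l_t+e_t)\big)+c_t\xi_t\cdot\nabla h_t(X_t)-c_t\xi_t\cdot\nabla h_t(X_{t-1}).$$

Condition on all the weights. The last term has mean zero. The middle term has mean at most $c_tm_t$, by Proposition 3(b) with $n=s=t$ and $k=k_t$.

Since $c_t\le4$, convexity also gives

$$J_t\big(c_t(l_t+e_t)\big)\le\frac{c_t}8\big(J_t(8l_t)+J_t(8e_t)\big).$$

As $c_t$ is independent of $(I_t,X_{t-1})$, inequality (9) becomes

$$\mathbb E\,\mathrm{Regret}_T\le\frac{\mu\sqrt T}3+\sum_t\mathbb E\Big[m_t+\tfrac18J_t(8l_t)+\tfrac18J_t(8e_t)\Big].\tag{10}$$

By (6), $\sum_t\mathbb E\,m_t\le2\Gamma_T$. By Lemma 1(a), $\sum_tJ_t(8e_t)\le128\,q\epsilon_q^2\sqrt T/\mu$.

*Step 3: the low rank part.* Let $I=\{t\le T:c_t\ne4\}$. The event $t\in I$ has probability $1/2$ and is independent of $\alpha_{t,j}$. Apply Lemma 14 to the subsequence $(l_t^+)_{t\in I}$, with $r=d+1$ and $\delta=4^{-j}$. For $j\ge1$ this gives

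$$\sum_{t\le T}\mathbb E\,\alpha_{t,j}=2\,\mathbb E\sum_{t\in I}\alpha_{t,j}\le C\sqrt{jDT}.$$

By the inequalities of Jensen and Hölder,

$$\sum_{t\le T}\frac{\mathbb E(\sqrt t\,\alpha_{t,j})^\gamma}{\sqrt t}\le\Big(\sum_{t\le T}\frac1{\sqrt t}\Big)^{1-\gamma}\Big(\sum_{t\le T}\mathbb E\,\alpha_{t,j}\Big)^\gamma\le C\sqrt{jT}\,D^{\gamma/2}.$$

The series $\sum_j2^{-j}\sqrt j$ converges, so Lemma 6 yields

$$\sum_t\mathbb E\,J_t(8l_t)\le90\,\Gamma_T+C\sqrt{DT}+\frac{Cq}\mu\big(\epsilon\sqrt D\big)^\gamma\sqrt T.$$

Substituting in (10) proves (8). $\blacksquare$

### 3.1. Parameter optimization

Both tunings below use only $p$ and $\epsilon$. The noise level is also an input in Barman et al. (2018) and Liu et al. (2021).

**Corollary 8.** *Assume (A1)–(A3).*

*(a) With $q=p$ and $\mu=p\epsilon$,*

$$\mathbb E\,\mathrm{Regret}_T\le C\Big(\sqrt{dT\ln(2d)}+p\epsilon\sqrt T+\Gamma_T\Big).$$

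*(b) Suppose also that $\|e_t\|_\infty\le2$ and $\epsilon\ge2$. With $q=2p\log_2\epsilon$ and $\mu=\sqrt q$,*

$$\mathbb E\,\mathrm{Regret}_T\le C\Big(\sqrt{pT\,(d\ln(2d)+\ln\epsilon)}+\Gamma_T\Big).$$

**Proof.** For (a), take $\epsilon_q=\epsilon$ in (8). Then $\frac q\mu(\epsilon^2+\epsilon\sqrt D)=\epsilon+\sqrt D$.

For (b), let $k=q/p\ge2$. Then $\epsilon^{1/k}=\sqrt2$, and $\|e_t\|_q\le2^{1-1/k}\epsilon^{1/k}\le2\sqrt2$. The outer bracket in (8) is thus at most

$$\sqrt D+C\sqrt{pk}\,\big(1+D^{1/(2k)}\big).$$

If $k\ge\ln D$, then $D^{1/(2k)}\le2$. Otherwise $\sqrt k\,D^{1/(2k)}\le\sqrt{\ln D}\,D^{1/4}\le C\sqrt D$. $\blacksquare$

If there is no adversarial noise, part (a) with $p=2$ and $\epsilon=1$ gives $C(\sqrt{dT\ln(2d)}+\Gamma_T)$ with no tuning.

**Corollary 9.** *Suppose that the learner knows $T$ and is given $T$ further independent copies $\xi_1',\dots,\xi_T'$ of $\xi_1$. If Algorithm 1 starts from $X_0=4\sum_s\xi_s'$, then Theorem 7 and Corollary 8 hold with $\rho_T$ in place of $\Gamma_T$.*

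**Proof.** Include the copies in $G$ as $T$ further arguments of weight $4$, with zero columns in $B$. Proposition 3(b) now always applies with $k=T$. We may therefore replace $m_t$ throughout by $\rho_{T+1}/(T+1)\le2\rho_T/T$.

Inequality (9) remains valid, with Jensen's inequality also taken over the centered vector $X_0$. Finally, (5) gives $\mathbb E\,h_1(X_0)\le4\rho_T$. $\blacksquare$

**Remark 10.** Let $\xi_t=0$, and play the average of $w_t$ over the weights. This is a deterministic function of the past losses. On every sequence, its regret equals the expected regret of Algorithm 1. The bounds therefore hold deterministically, even against adaptive environments. Redrawing all weights on every round, at an extra cost of $O(Nt)$ on round $t$, achieves the same bounds in expectation against such environments.

In particular, the regret in the model of Liu et al. (2021) is $O(\sqrt{dT\ln(2d)}+\epsilon\sqrt T)$ for all $N$ and $\epsilon$.

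## 4. Lower bounds

We first show that all three terms are needed, whatever the noise law. The construction for the rank term is that of Hazan et al. (2016).

**Theorem 11.** *Let $N\ge2^d$ and $T\ge d$, and fix any law satisfying (A3). For every algorithm, even one that knows the law, there are sequences satisfying (A1) and (A2) for which*

$$\mathbb E\,\mathrm{Regret}_T\ge\max\Big\{\tfrac12\sqrt{dT},\ \epsilon\sqrt{T/8},\ \rho_T\Big\}.$$

**Proof.** Taking $l_t=e_t=0$ gives $\rho_T$.

The other two constructions use independent uniform signs $\sigma_t$. In both, the learner's expected loss is zero, so its expected regret is $\mathbb E\max_i(-\sum_t\tilde l_t(i))$. By Jensen's inequality, deleting the $\xi_t$ does not increase this quantity. We use Khintchine's inequality $\mathbb E|\sum_{t\le n}\sigma_t|\ge\sqrt{n/2}$.

Taking $l_t=0$ and $e_t=(\epsilon\sigma_t,0,\dots,0)$ gives at least $\frac\epsilon2\sqrt{T/2}$.

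For the rank term take $e_t=0$, and let $U\in\{-1,1\}^{N\times d}$ contain every sign vector as a row. Use $d$ blocks of $\lfloor T/d\rfloor$ rounds, with $l_t=0$ on any remaining rounds. In block $j$, let $l_t$ be $\sigma_t$ times column $j$ of $U$. This gives at least $d\sqrt{\lfloor T/d\rfloor/2}\ge\frac12\sqrt{dT}$.

In each case, some fixed choice of the signs attains the average. $\blacksquare$

Identical distribution entered the upper bound only through Proposition 3. The next result shows that it cannot be dropped when the noise laws are unknown.

**Proposition 12.** *Let $T=d^3$ and $N=2^{T}$. For every algorithm there are a sequence satisfying (A1) and independent centered vectors $\xi_t\in[-1,1]^N$ such that, with $e_t=0$ and $\Gamma_T$ defined by (2),*

$$\sqrt{dT\ln(2d)}+\Gamma_T\le Cd^2\ln(2d),\qquad\text{while}\qquad\mathbb E\,\mathrm{Regret}_T\ge d^3/2.$$

**Proof.** Put $n=2^{d^2}$, identify the experts with strings $i\in[n]^d$, and draw $\omega\in[n]^d$ uniformly. Divide time into $d$ blocks of length $d^2$. Let $\sigma_{t,k}$, for $t\in[T]$ and $k\in[n]$, be independent uniform signs. On a round $t$ of block $j$:

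- set $l_t(i)=-1$ if $i$ and $\omega$ agree in their first $j$ symbols, and $l_t(i)=0$ otherwise;
- set $\xi_t(i)=\sigma_{t,i_j}$ if $i$ and $\omega$ first differ at position $j$, and $\xi_t(i)=0$ otherwise.

For every fixed $\omega$ the rank is at most $d$, and the noise vectors are independent and centered. Each expert receives noise in at most one block. Hence $\rho_t\le\min\{t,d^2\}$ and $\Gamma_T\le d^2(1+\ln d)$. The expert $\omega$ has total loss $-T$.

Suppose that $s<d^2$ rounds of block $j$ have passed. Condition on the observed losses and on $\omega_1,\dots,\omega_{j-1}$. Let $S$ be the set of symbols $k$ such that the experts with prefix $(\omega_1,\dots,\omega_{j-1},k)$ had loss $-1$ on all these $s$ rounds. Then $\omega_j$ is uniform on $S$, so the next loss of every expert has conditional mean at least $-1/|S|$.

The variable $|S|-1$ is binomial with parameters $(n-1,2^{-s})$. By (1), $\mathbb E[1/|S|]\le2^s/n\le1/2$. The learner's expected total loss is therefore at least $-T/2$. Some fixed $\omega$ then gives expected regret at least $T/2$. $\blacksquare$

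## 5. Concluding remarks

For an unknown kernel, the costs of the rank, of adversarial $\ell_p$ noise and of i.i.d. noise add. Fix $p$, and let $N\ge2^d$ and $T\ge d$. Then the noise terms of Corollary 9 are optimal up to constants for every law. For an unknown law, the noise terms of Corollary 8(a) are optimal for Gaussian noise at every horizon, and for finite-variance noise as $T\to\infty$. For other unknown laws, $\Gamma_T$ may exceed $\rho_T$ by a factor of at most $1+\ln T$.

Our lower bound does not account for the factor $\sqrt{\ln(2d)}$ or for the dependence on $p$. The analysis also requires $l_t$ and $e_t$ to be chosen without seeing the realized random noise. We do not know whether the additive bound holds against an environment that sees it.

## Appendix A. Necessary lemmata

**Proof of Lemma 1.** (a) Let $x,x'$ have thresholds $\nu,\nu'$ in (4). By symmetry assume $\nu\le\nu'$. Put $u=(\nu-x)_+/\mu$ and $u'=(\nu'-x')_+/\mu$. Then $\|u\|_q=1$ and $(u(i)-u'(i))_+\le|x(i)-x'(i)|/\mu$. Both $w_x$ and $w_{x'}$ sum to one, so Hölder's inequality gives

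$$\|w_x-w_{x'}\|_1=2\sum_i\big(u(i)^q-u'(i)^q\big)_+\le\frac{2q}\mu\sum_iu(i)^{q-1}|x(i)-x'(i)|\le\frac{2q}\mu\|x-x'\|_q.$$

Now use $R(x,z)=\int_0^1z\cdot(w_x-w_{x+\theta z})\,d\theta$.

(b) We must show that $z\cdot w_{x+y}\le z\cdot w_{x+z}$. Move from $x+z$ to $x+y$ in two stages.

First raise the coordinates with $y(i)>\tau$, on which $z(i)=\tau$. The threshold $\nu$ cannot decrease, so no other coordinate loses weight. Hence $z\cdot w=\tau-\sum_i(\tau-z(i))w(i)$ does not increase.

Then lower the coordinates with $y(i)<-\tau$, on which $z(i)=-\tau$. The threshold cannot increase, so no other coordinate gains weight. Hence $z\cdot w=-\tau+\sum_i(z(i)+\tau)w(i)$ does not increase. $\blacksquare$

**Lemma 13.** *Let $c_1,\dots,c_n$ be independent with density $f$, and let $a,b\in\mathbb R^n$.*

*(a) For bounded measurable $F$, $\;|\mathbb EF(c+a)-\mathbb EF(c)|\le\pi\|a\|_2\sup|F|$.*

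*(b) $\mathbb E\sup_\theta\big|\sum_sa_s\mathbf 1[c_s+b_s\ge\theta]\big|\le\big|\sum_sa_s\big|+\|a\|_2\|b\|_2+4\|a\|_2$.*

**Proof.** (a) The function $\psi=\sqrt f$ is Lipschitz on $\mathbb R$, with

$$\int\psi^2=1,\qquad\int\psi\psi'=0,\qquad\int(\psi')^2=\pi^2/4.$$

For $g(c)=\prod_s\psi(c_s)$ it follows that

$$\|g(\cdot-a)-g\|_{L^2}\le\|a\cdot\nabla g\|_{L^2}=\tfrac\pi2\|a\|_2.$$

By Cauchy–Schwarz, the densities $g(\cdot-a)^2$ and $g^2$ are at $L^1$ distance at most $\pi\|a\|_2$.

(b) Since $f\le1$, we have $|\Pr(c_s+b_s\ge\theta)-\Pr(c_1\ge\theta)|\le|b_s|$. For every $\theta$, the mean of the sum is therefore at most $|\sum_sa_s|+\|a\|_2\|b\|_2$ in absolute value.

By symmetrization, the expected supremum of the centered sum is at most

$$2\,\mathbb E\sup_\theta\Big|\sum_s\sigma_sa_s\mathbf 1[c_s+b_s\ge\theta]\Big|,$$

where the $\sigma_s$ are independent uniform signs. Given $c$, these are partial sums of the terms $\sigma_sa_s$ in a fixed order. Doob's $L^2$ inequality bounds their expected maximum modulus by $2\|a\|_2$. $\blacksquare$

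The last lemma adapts the determinant argument for the eluder dimension of linear classes (Russo and Van Roy, 2013). John's theorem was first used for low rank experts by Hazan et al. (2016).

**Lemma 14.** *Let $x_1,\dots,x_n\in[-1,1]^M$ span a space of dimension at most $r$, and let $0<\delta\le1$. Put*

$$\alpha_t=\min\Big\{1,\ \inf\Big\{\|a\|_2:\Big\|x_t-\sum_{s<t}a_sx_s\Big\|_\infty\le\delta\Big\}\Big\}.$$

*Then $\sum_t\alpha_t\le2\sqrt{nQ}$, where $Q=2r\log_2(2r/\delta^2)$.*

**Proof.** Since $Q$ increases with $r$, we may assume that the dimension is exactly $r\ge1$. By Theorem 2, the span has a Euclidean norm with $\|x\|_\infty\le|x|\le\sqrt r\|x\|_\infty$. We work in coordinates that are orthonormal for it.

Fix $\beta\in(0,1)$, and put

$$S=\{t:\alpha_t>\beta\},\qquad\lambda=\delta^2/\beta^2,\qquad A_t=\lambda I+\sum_{s\in S,\,s<t}x_sx_s^\top.$$

We claim that $x_t^\top A_t^{-1}x_t>\beta^2$ for every $t\in S$. Let $u=A_t^{-1}x_t$. Put $a_s=x_s^\top u$ for $s\in S$ with $s<t$, and $a_s=0$ otherwise. Then

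$$x_t-\sum_sa_sx_s=\lambda u,\qquad\|a\|_2^2+\lambda|u|^2=x_t^\top A_t^{-1}x_t.$$

If the last quantity were at most $\beta^2$, we would have $\|a\|_2\le\beta$ and $\|\lambda u\|_\infty\le\lambda|u|\le\delta$. This contradicts $\alpha_t>\beta$ and proves the claim.

Each index of $S$ thus multiplies the determinant by at least $1+\beta^2\ge2^{\beta^2}$. Since $|x_s|^2\le r$, the inequality of arithmetic and geometric means gives

$$2^{\beta^2|S|}\le\det(A_{n+1}/\lambda)\le(1+|S|/\lambda)^r.$$

With $y=\beta^2|S|/r$, this reads

$$2^y\le1+\frac{ry}{\delta^2}\le\frac r{\delta^2}(1+y)\le\frac{2r}{\delta^2}\,2^{y/2}.$$

Hence $|S|\le Q/\beta^2$. Integrating over $\beta$,

$$\sum_t\alpha_t=\int_0^1\big|\{t:\alpha_t>\beta\}\big|\,d\beta\le\int_0^\infty\min\{n,Q/\beta^2\}\,d\beta=2\sqrt{nQ}.\qquad\blacksquare$$
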